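# Local proposal covariances for RWM-within-Gibbs: Langevin limits on the time scale $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the RWM-within-Gibbs sampler, started in stationarity, for hierarchical targets with $n$ conditionally i.i.d. real components whose density $f$ has a Lipschitz score. Bédard obtained a Langevin limit on the time scale $n$, using proposal variances adapted to the mixing components. We keep a Gaussian proposal centred at the current state, but let its covariance depend on the block being updated. Under integrability conditions, the same diffusion then appears on the time scale $\sqrt n$, with an explicit speed. If the score has two bounded derivatives and the components have enough moments, one fixed covariance, involving neither the target nor its gradient, achieves this. The supremum of the speed over our family of covariances is $8/(\pi\sqrt{e\mathcal J})$, where $\mathcal J=\int (f'')^2/f$. No centred Gaussian proposal satisfying a small-step condition has a constant limiting infinitesimal variance above $1.9$ times this value. For scores with two bounded derivatives, we also prove the limit that Bédard conjectured for MALA-within-Gibbs. The mixing components are frozen in all these limits.

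*Keywords:* Gaussian process, Langevin diffusion, optimal scaling, position-dependent covariance, weak convergence

## 1. Introduction

A Metropolis-within-Gibbs sampler for a hierarchical model alternates between a few mixing components and a large block of $n$ components that are independent given the former. When the block is updated by the random walk Metropolis algorithm (RWM), its proposal variance is usually taken of order $1/n$. Each component then needs of order $n$ iterations to move appreciably. Bédard [1] showed that the variance should be adjusted to the current mixing components. This improves the speed of the limiting diffusion by a constant factor and leaves the time scale unchanged.

This paper asks how much is gained when the covariance may also depend on the block itself. We add to a diagonal covariance of size $h$ the matrix $h^2(k(x_i,x_j))_{ij}$, where $k$ is a covariance kernel. The candidate remains Gaussian and centred at the current state. It can be viewed as a Langevin step whose drift is a random function $W$. If the forward move uses $W$ and the backward move uses $s-W$, where $s$ is the score, the leading term of the log-acceptance ratio cancels. The price is a Cameron–Martin factor, which does not grow with $n$. The sampler never has to evaluate $s$, because the Metropolis–Hastings ratio integrates over both drifts.

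When the score lies in the reproducing kernel Hilbert space of $k$, and under moment conditions, we obtain a Langevin limit with $h$ of order $n^{-1/2}$, so the time scale falls from $n$ to $\sqrt n$. One kernel serves all sufficiently smooth targets with enough moments. The closest earlier result, due to Ludkin and Sherlock [9], concerns a single step of a gradient-based proposal with variance $o(n^{-1/2})$. To our knowledge, the diffusion limit, the gradient-free construction and the bounds on the speed below are new.

Section 2 describes the sampler and Section 3 reviews earlier work. The limit theorem is proved in Section 4. Section 5 optimizes its speed and gives bounds for general covariances. Section 6 treats the Metropolis-adjusted Langevin algorithm (MALA) within Gibbs, and Section 7 discusses limitations.

## 2. Framework

Write $\theta\in\mathbb R^p$ for the mixing components, and consider the target
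$$\pi_n(\theta,\mathbf x)=f_1(\theta)\prod_{i=1}^n f_\theta(x_i).$$
We assume the following throughout.

**(A)** For every $\theta$, $f_\theta$ is a positive $C^2$ density on $\mathbb R$, measurable in $\theta$, and its score $s_\theta=(\log f_\theta)'$ is Lipschitz.

We often omit $\theta$. Unless another measure is indicated, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f)$, and $X$ has density $f$ given $\theta$. Let $C_\theta$ be the Lipschitz constant of $s$. Integrating $f(x+t)\ge f(x)e^{ts(x)-C_\theta t^2/2}$ over $x$ shows that $s(X)$ has all moments given $\theta$. Put
$$\mathcal I(\theta)=\|s\|^2\le C_\theta,\qquad \psi_0=f''/f=s'+s^2,\qquad \mathcal J(\theta)=\|\psi_0\|^2\in(0,\infty).$$
The function $\psi_0$ has mean zero under $f$. The letter $N$ denotes an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$.

**Algorithm 1** (RWM-within-Gibbs with a local covariance). *Given $(\theta[j],\mathbf X[j])$, write $\mathbf x=\mathbf X[j]$.*

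1. *Obtain $\theta=\theta[j+1]$ from any Markov kernel $Q_n$ that preserves $\pi_n$ and leaves $\mathbf x$ unchanged.*
2. *Draw $\mathbf y$ from $\mathcal N(\mathbf x,\Sigma_n(\theta,\mathbf x))$, whose density is denoted by $q_\theta(\mathbf x,\cdot)$.*
3. *Set $\mathbf X[j+1]=\mathbf y$ with probability $\alpha=1\wedge r_n$, and $\mathbf X[j+1]=\mathbf x$ otherwise, where*
$$r_n=\frac{\pi_n(\theta,\mathbf y)\,q_\theta(\mathbf y,\mathbf x)}{\pi_n(\theta,\mathbf x)\,q_\theta(\mathbf x,\mathbf y)}.$$

We write $P_n$ for the kernel of steps 2 and 3. The chain always starts from $\pi_n$. Tuning quantities may depend on $\theta$ through $f_\theta$. Precisely, they are measurable for the $\sigma$-field $\mathcal G$ generated by the maps $\theta\mapsto\int\chi f_\theta$, $\chi\in C_c^\infty(\mathbb R)$. In an identifiable model, this allows all Borel functions of $\theta$.

## 3. Earlier work on optimal scaling

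### 3.1. Covariances that do not depend on the block

Optimal scaling results identify the speed $v$ of a limiting Langevin diffusion
$$dX(t)=v^{1/2}\,dB(t)+\tfrac12 v\,s_\theta(X(t))\,dt. \tag{1}$$
The first such results for product targets are [12] for RWM and [13] for MALA. Partial updates are treated in [11], and general targets in [17].

The main result of [1], its Corollary 3, takes $\Sigma_n=\ell^2(\theta)I_n/n$ and accelerates time by $n$. Conditionally on the current $\theta$, a component follows (1) with $v=2\ell^2\Phi(-\ell\sqrt{\mathcal I}/2)$. The best speed is about $1.33/\mathcal I$, at acceptance rate $0.234$. Its hypotheses include (A), $\mathbb E C_\theta^4<\infty$ and $\mathbb E\ell^{12}<\infty$. The corresponding statement for MALA-within-Gibbs is left there as a conjecture.

Mean differentiability, which we use below, was applied to RWM scaling in [5]. The symmetry between the mean and variance of a log-acceptance ratio is developed in [16, 4].

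### 3.2. Position-dependent covariances

Geometric ergodicity of position-dependent RWM is studied in [8]. Covariances inflated along the gradient appear in [10] and in the Hop kernel of [9]. For smooth product targets, Theorem 2 of [9] gives Hop a limiting acceptance rate $2\Phi(-\kappa/2)$, where $\kappa$ is a tuning parameter. It requires the variance orthogonal to the gradient to be $o(n^{-1/2})$, and the authors note that the approximation breaks down at order $n^{-1/2}$.

Our rank-one covariance (10) is a variant of Hop with $\kappa=2$, and the idea of inflating along the gradient belongs to these papers. We work at the critical order, where the acceptance probability no longer concentrates and must be averaged along the chain.

Kernels have also been used to learn proposal covariances from past samples [14]. Noise with a Gram-matrix covariance appears in the particle method of [7], together with gradients.

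## 4. Weak convergence of the RWM-within-Gibbs

### 4.1. Local proposal covariances

For each $\theta$, choose:

- a number $\ell>0$;
- a centred Gaussian process $W$ on $\mathbb R$ with $C^1$ paths, law $\gamma$ and covariance kernel $k$;
- a bounded measurable function $\beta$, and a function $\psi\in L^2(f)$ of mean zero.

With $[\,\cdot\,]_*$ denoting truncation to $[-\frac12,\frac12]$, define
$$(\Sigma_n)_{ij}=h\,d_i^2\,1_{\{i=j\}}+h^2k(x_i,x_j),\qquad h=\frac{\ell^2}{\sqrt n},\qquad d_i^2=1+\Big[\frac{\beta(x_i)}n\sum_{m=1}^n\psi(x_m)\Big]_*. \tag{2}$$
The factors $d_i$ serve only to optimize the constant; the choice $\beta=0$ is allowed. Let $W^\sharp(x)=\sup_{|y-x|\le1}(|W(y)|+|W'(y)|)$. Our conditions are as follows.

**(B)** For every $\theta$, the score belongs to the reproducing kernel Hilbert space of $k$, and $\mathbb E[W^\sharp(X)^4\mid\theta]<\infty$. Moreover, $\mathbb E[\ell^4\{1+k(X,X)\}]<\infty$.

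Put $W^*=s-W$. By the Cameron–Martin theorem [2], the law of $W^*$ has a positive density $\rho$ with respect to $\gamma$, and $\rho(W^*)=1/\rho(W)$. With $U=W-s/2$, define
$$u_W=\ell^2(U'+sU),\qquad c_W=\ell^2U'-\tfrac12\langle\psi,u_W\rangle\beta,\qquad \tau^2=\|u_W\|^2+2\|c_W\|^2,$$
and
$$a(W)=\mathbb E_N\big[1\wedge\rho\, e^{\tau N-\tau^2/2}\big]=\rho^{1/2}e^{-\tau^2/8}\,\mathbb E_N\, e^{-|\log\rho+\tau N|/2}. \tag{3}$$
The second expression follows from $1\wedge e^t=e^{t/2-|t|/2}$ and a Gaussian change of measure.

**Theorem 2.** *Assume* (A) *and* (B)*, and run Algorithm 1 in stationarity with covariance* (2) *and any kernels $Q_n$. For every fixed $r$,*
$$\big(\theta[0],\ \mathbf X_{1:r}[\lfloor\sqrt n\,\cdot\rfloor]\big)\Rightarrow\big(\theta,\ \mathbf X_{1:r}(\cdot)\big),$$
*with the Skorokhod topology on paths. Here $\theta\sim f_1$ and, given $\theta$, the components are independent stationary solutions of* (1) *with*
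$$v(\theta)=\ell^2\int a\,d\gamma>0.$$
*The acceptance rate given $\theta$ converges to $\int a\,d\gamma$. For every $\mathcal G$-measurable $g$ and every $t$, $g(\theta[\lfloor\sqrt n t\rfloor])-g(\theta[0])\to0$ in probability.*

The covariance need not be adapted to the target. Let
$$k^\circ(x,y)=\omega(x)\omega(y)(1+|x-y|)e^{-|x-y|},\qquad\omega(x)=(1+x^2)^{4/5}.$$

**Corollary 3.** *Assume* (A)*. Suppose that each $s_\theta$ is $C^2$ with bounded second derivative, that $\mathbb E[|X|^{13/2}\mid\theta]<\infty$ for every $\theta$, and that $\mathbb EX^4<\infty$. For any constant $\ell>0$, Theorem 2 applies to*
$$(\Sigma_n)_{ij}=\frac{\ell^2}{\sqrt n}1_{\{i=j\}}+\frac{\ell^4}{n}k^\circ(x_i,x_j).$$

*Proof.* Here $W=\omega V$, where $V$ is a stationary Matérn process with $C^1$ paths and spectral density proportional to $(1+t^2)^{-2}$. The reproducing kernel Hilbert space is therefore $\omega H^2(\mathbb R)$. The function $s/\omega$ and its first two derivatives are $O(|x|^{-3/5})$, so $s$ belongs to this space. Stationarity and Fernique's theorem give $\mathbb E W^\sharp(x)^4\le C(1+x^2)^{16/5}$. Since $k^\circ(x,x)=(1+x^2)^{8/5}$, condition (B) holds. □

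The normal-gamma-Student model of [1, Section 6.3] meets these conditions. As $(V,V')$ is a Gauss–Markov process, sorting followed by a Kalman filter simulates the proposal and evaluates its density in $O(n\log n)$ operations.

### 4.2. The acceptance probability

Fix $\theta$ in this subsection. Generate the candidate as
$$y_i=x_i+\delta_i,\qquad\delta_i=\sqrt h\,d_iZ_i+hW(x_i),$$
with independent standard normal $Z_i$, and set $z_i=(\delta_i-hW(x_i))/\sqrt h$. Let $\mathbb P_n$ be the stationary law of $(\mathbf x,W,\mathbf y)$. Let $\mathbb P_n^0$ be the corresponding law with all $d_i=1$.

Under $\mathbb P_n^0$ and given $W$, the pairs $(x_i,y_i)$ are i.i.d. with a law $\nu_W$, and the $(x_i,z_i)$ have law $\mu=f\otimes\mathcal N(0,1)$. Inner products of functions of $(x,z)$ are taken in $L^2(\mu)$. For centred $g\in L^2(\mu)$, put
$$\xi_n(g)=n^{-1/2}\sum_i g(x_i,z_i).$$
If $\mathbb E[g\mid x]=0$, Lindeberg's theorem shows that the conditional law of $\xi_n(g)$ given $\mathbf x$ converges to $\mathcal N(0,\|g\|^2)$. We call this the conditional CLT.

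Let $\iota(\mathbf x,W,\mathbf y)=(\mathbf y,W^*,\mathbf x)$, and let $\nu_W^*$ be $\nu_{W^*}$ with its coordinates exchanged. Put $\lambda=\log(d\nu_W^*/d\nu_W)$ and $\Lambda_n=\sum_i\lambda(x_i,y_i)$. The image $\iota_*\mathbb P_n^0$ then has density $\rho e^{\Lambda_n}$ with respect to $\mathbb P_n^0$.

**Lemma 4.** *For almost every $W$, the function $b=u_W(x)+\ell^2U'(x)(z^2-1)$ is centred. Under $\nu_W^{\otimes n}$,*
$$\Lambda_n=\xi_n(b)-\tfrac12\|b\|^2+o_P(1), \tag{4}$$
*and, for every centred $g\in L^2(\mu)$ that is even in $z$,*
$$\xi_n(g)\circ\iota=\xi_n(g)-\langle g,b\rangle+o_P(1). \tag{5}$$

*Proof.* Expanding the two Gaussian densities gives
$$\lambda=\int_x^y\{s(t)-s(x)\}\,dt-\delta\{W^*(y)-W^*(x)\}-\frac h2\{W^*(y)^2-W(x)^2\}. \tag{6}$$
For fixed $(x,z)$, it follows that $\lambda/h\to U'z^2+sU$, that is, $\sqrt n\lambda\to b$.

For $h\le1$ and $|\delta|\le1$, we have $h|W(x)|\le1+|z|$, and hence $\delta^2/h\le2z^2+2(1+|z|)|W(x)|$. On this set, (6) yields
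$$|\lambda|/h\le G:=C(1+z^2)(1+|s(x)|+W^\sharp(x))^2\in L^2(\mu).$$
Let $D=\{|\delta|\le1,\ \lambda\le1\}$. Then
$$\nu_W(D^c)\le\mu(\sqrt h|z|>\tfrac12)+\mu(h|W|>\tfrac12)+\mu(hG>1)=o(h^2).$$
The same bound on $|\lambda|$, with $W$ and $W^*$ exchanged, gives $\nu_W^*(D^c)=o(h^2)$. Thus $\int_{D^c}(e^{\lambda/2}-1)^2d\nu_W=o(h^2)$. On $D$, we have $|e^{\lambda/2}-1|\le|\lambda|$, so dominated convergence gives
$$2\sqrt n\,(e^{\lambda/2}-1)\to b\quad\text{in }L^2(\mu).$$
This is differentiability in quadratic mean. By [15, Lemma 25.14], it implies that $b$ is centred and that (4) holds. In particular, $\nu_W^{\otimes n}$ and $(\nu_W^*)^{\otimes n}$ are mutually contiguous.

For (5), first let $g$ be bounded and continuous. The reversed summand $g^*=g(y,z^*)$, with $z^*=(-\delta-hW^*(y))/\sqrt h$, converges boundedly to $g(x,-z)=g(x,z)$. So the variance of $n^{-1/2}\sum_i(g_i^*-g_i)$ tends to zero. Since $g^*$ is centred under $\nu_W^*$, the mean of this sum is
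$$\sqrt n\int g^*(1-e^\lambda)\,d\nu_W\to-\langle g,b\rangle .$$
The general case follows by approximation in $L^2(\mu)$ and contiguity, because $\xi_n(g)\circ\iota$ has variance $\|g\|^2$ under $(\nu_W^*)^{\otimes n}$. □

**Lemma 5.** *The laws $\mathbb P_n$ and $\mathbb P_n^0$ are mutually contiguous. Under $\mathbb P_n$, $\log r_n$ is tight and*
$$\mathbb E[\alpha\mid\mathbf x,W]=F(W,\xi_n(u_W))+o_P(1),$$
*where $F(W,t)=\mathbb E_N[1\wedge\rho\exp(t+\sqrt2\|c_W\|N-\tau^2/2)]$.*

*Proof.* Put $\eta=\xi_n(\psi)$ and $g_0=\frac12\beta(x)(z^2-1)$. With probability tending to one, $d_i^2=1+\beta(x_i)\eta/\sqrt n$ for all $i$. Since $\beta$ is bounded, Taylor's formula shows that $L_n=d\mathbb P_n/d\mathbb P_n^0$ satisfies
$$\log L_n=\eta\,\xi_n(g_0)-\tfrac12\eta^2\|g_0\|^2+o_P(1)$$
under $\mathbb P_n^0$. As $\psi\perp g_0$, the limit in law of $L_n$ is positive with mean one. The same is true of $\rho e^{\Lambda_n}$. Hence $\mathbb P_n$, $\mathbb P_n^0$ and their images under $\iota$ are all mutually contiguous.

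The ratio
$$R_n=\frac{d\iota_*\mathbb P_n}{d\mathbb P_n}=\rho\, e^{\Lambda_n}\,\frac{L_n\circ\iota}{L_n}$$
is therefore uniformly integrable under $\mathbb P_n$. Apply (5) to $\psi$ and $g_0$, and use (4). With
$$g_W=b-u_W-\langle\psi,u_W\rangle g_0=c_W(x)(z^2-1),$$
collecting terms gives
$$\log R_n=\log\rho+\xi_n(u_W)+\xi_n(g_W)-\eta\langle g_0,g_W\rangle-\tau^2/2+o_P(1). \tag{7}$$
Under $\mathbb P_n$, we have $z_i=d_iZ_i$. By the law of large numbers,
$$\xi_n(g_W)-\eta\langle g_0,g_W\rangle=n^{-1/2}\sum_ic_W(x_i)(Z_i^2-1)+o_P(1).$$
The conditional CLT now proves the remaining assertions with $R_n$ in place of $r_n$.

It remains to compare $R_n$ with $r_n=\mathbb E[R_n\mid\mathbf x,\mathbf y]$. Call a tight sequence *observable* if it differs by $o_P(1)$ from a function of $(\mathbf x,\mathbf y)$. Observability is preserved by continuous operations, and by approximation in probability that is uniform for large $n$. By contiguity, we may verify it under $\mathbb P_n^0$. For $\chi\in C_c(\mathbb R)$,
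$$\frac1{nh}\sum_i\chi(x_i)\delta_i\to\langle\chi,W\rangle\quad\text{in probability}.$$
Countably many of these functionals separate paths, so they generate the Borel $\sigma$-field of $C^1(\mathbb R)$. Every measurable function of $W$ is thus observable. So is
$$\xi_n(\chi(x)(z^2-1))=n^{-1/2}\sum_i\chi(x_i)(\delta_i^2/h-1)-\ell^2\langle\chi,W^2\rangle+o_P(1).$$

Now approximate $u_W$ and $c_W$, in probability in $L^2(f)$, by functions of $W$ taking finitely many values. Take these values centred for $u_W$ and in $C_c$ for $c_W$. Since $\mathbb E[\xi_n(g)^2\mid W]=\|g\|^2$, the terms $\xi_n(u_W)$ and $\xi_n(g_W)$ are observable. By (7), so is $R_n$. Uniform integrability then gives $\mathbb E|R_n-\mathbb E[R_n\mid\mathbf x,\mathbf y]|\to0$. □

The conditional acceptance probability thus has fluctuations of order one. The next lemma shows that they are uncorrelated with anything that the proposal leaves nearly unchanged.

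**Lemma 6.** *Let $H_n,\tilde H_n$ be uniformly bounded functions with $\tilde H_n(\mathbf y)-H_n(\mathbf x)\to0$ in $\mathbb P_n$-probability. For integrable $\Gamma(W,\mathbf x_{1:r})$, put $\bar\Gamma=\int a(W)\Gamma(W,\cdot)\,\gamma(dW)$. Then*
$$\mathbb E[H_n(\mathbf x)(\alpha\Gamma-\bar\Gamma)]\to0.$$

*Proof.* By linearity and density, take $\Gamma$ to be a bounded function of $W$ times some $\chi(\mathbf x_{1:r})$ with $\chi\in C_c$. Absorbing $\chi$ into $H_n$ and $\tilde H_n$ reduces the problem to $\Gamma=\Gamma(W)$.

From any subsequence, extract another along which the following hold:

- $H_n$ and the $\xi_n(u)$, for centred $u\in L^2(f)$, converge jointly in finite-dimensional law to $H$ and $\xi(u)$;
- $\mathbb E\tilde H_n(\mathbf x)$ converges;
- for almost every $W$, $\tilde H_n(\mathbf y)-H_n(\mathbf x)\to0$ in $\nu_W^{\otimes n}$-probability.

The first is possible by separability, and the last by contiguity.

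Under $(\nu_W^*)^{\otimes n}$, the vector $\mathbf y$ has law $f^{\otimes n}$. Use (4), the uniform integrability of $e^{\Lambda_n}$, and the conditional CLT for $b-u_W$. For almost every $W$, they give
$$\mathbb E\tilde H_n(\mathbf x)=\int\tilde H_n(\mathbf y)e^{\Lambda_n}d\nu_W^{\otimes n}\to M(u_W),\qquad M(u):=\mathbb E\big[He^{\xi(u)-\|u\|^2/2}\big].$$
The left side does not depend on $W$, and $M$ is continuous. Hence $M$ is constant on the support $S$ of the law of $u_W$ in $L^2(f)$.

This law is Gaussian, so $S$ is a closed affine subspace [2]. Also $S=-S$, because $u_{W^*}=-u_W$ and $W^*$ has a law equivalent to $\gamma$. Thus $S$ is linear, and $M(tu)=M(0)=\mathbb EH$ for all $u\in S$ and $t\in\mathbb R$. Uniqueness of Laplace transforms gives $\mathbb E[H\mid\xi(u)]=\mathbb EH$ for each $u\in S$. By Lemma 5,
$$\mathbb E[H_n\alpha\Gamma]\to\int\Gamma(W)\,\mathbb E[HF(W,\xi(u_W))]\,\gamma(dW)=\mathbb EH\int\Gamma a\,d\gamma,$$
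as required. □

### 4.3. Averaging of the generator

Now let $\theta$ be random. For $\chi\in C_c^\infty(\mathbb R^r)$, put
$$G_n=\sqrt n(P_n-I)\chi,\qquad\mathcal L_\theta\chi=\frac12\sum_{i\le r}\{\partial_{ii}\chi+s_\theta(x_i)\partial_i\chi\}.$$
The states $\mathsf S_j=(\theta[j+1],\mathbf X[j])$ form a stationary Markov chain with operator $T=P_nQ_n$.

**Lemma 7.** *The functions $G_n$ and $v\mathcal L_\theta\chi$ are bounded in $L^2(\pi_n)$. With $B_n=G_n-v\mathcal L_\theta\chi$, for every $t$ and every sequence $(Q_n)$,*
$$n^{-1/2}\sum_{j<\lfloor\sqrt nt\rfloor}B_n(\mathsf S_j)\to0\quad\text{in }L^2.$$

*Proof.* Bessel's inequality gives $\sum_i\mathbb E[\alpha Z_i\mid\theta,\mathbf x]^2\le1$. The summands are identically distributed given $\theta$, so
$$\mathbb E\big[\mathbb E[\alpha Z_i\mid\theta,\mathbf x]^2\mid\theta\big]\le1/n. \tag{8}$$
The same argument gives $O(1/n)$ with $Z_i$ replaced by $Z_i^2-1$, or by $Z_iZ_m$ for $i\ne m$.

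By Taylor's formula,
$$\sqrt n\Big\{\chi(\mathbf y)-\chi(\mathbf x)-\sqrt h\sum_{i\le r}d_iZ_i\partial_i\chi\Big\}\to\ell^2\Big\{\sum_{i\le r}W(x_i)\partial_i\chi+\frac12\sum_{i,m\le r}Z_iZ_m\partial_{im}\chi\Big\}$$
in probability. The left side is dominated by $C\ell^2\sum_{i\le r}(|W(x_i)|+Z_i^2)$, so (B) gives convergence in $L^2$. By (8), the subtracted term contributes $O(n^{-1/4})$ to $G_n$ in $L^2$. Therefore
$$G_n=\mathbb E[\alpha\Gamma\mid\theta,\mathbf x]+o_{L^2}(1),\qquad\Gamma=\ell^2\sum_{i\le r}\{W(x_i)\partial_i\chi+\tfrac12\partial_{ii}\chi\}\in L^2. \tag{9}$$
Formula (3) shows that $\rho(W)a(W^*)=a(W)$. The measure $a\,d\gamma$ is thus invariant under $W\mapsto s-W$, and $\int aW\,d\gamma=\frac s2\int a\,d\gamma$. Hence $\bar\Gamma=v\mathcal L_\theta\chi$. This and (9) prove the boundedness assertions.

For the rest of the proof, norms and inner products refer to $L^2(\pi_n)$. Let $H^{(m)}=m^{-1}\sum_{j<m}T^jB_n$. Take any $m=m_n\to\infty$, and write $H=H^{(m)}$ and $\tilde H=Q_nH$. Since $\|\tilde H\|\le\|H\|\le\|B_n\|$,
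$$\begin{aligned}\mathbb E\big[\alpha\{\tilde H(\theta,\mathbf y)-H(\theta,\mathbf x)\}^2\big]&\le\|\tilde H\|^2+\|H\|^2-2\langle H,P_n\tilde H\rangle\\&\le2\langle H,H-TH\rangle\le4\|B_n\|^2/m\to0.\end{aligned}$$

Truncate $H$ and $\tilde H$ to $[-K,K]$. Given $\theta$, the variable $1/\alpha$ is tight by Lemma 5. Every subsequence therefore has a further subsequence along which the truncated functions satisfy the hypothesis of Lemma 6 for almost every $\theta$. By dominated convergence, $\mathbb E[H(\alpha\Gamma-\bar\Gamma)]\to0$ for the truncated $H$. The truncation error is at most
$$\|H\|\ \mathbb E\big[(|\Gamma|+|\bar\Gamma|)^2\,1_{\{|H|>K\}}\big]^{1/2}.$$
This vanishes uniformly in $n$ as $K\to\infty$, because the law of $(\Gamma,\bar\Gamma)$ does not depend on $n$.

Thus $\langle B_n,H^{(m_n)}\rangle\to0$ whenever $m_n\to\infty$. Finally, with $J=\lfloor\sqrt nt\rfloor$, stationarity gives
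$$\mathbb E\Big(\sum_{j<J}B_n(\mathsf S_j)\Big)^2\le2\sum_{m=1}^Jm\langle B_n,H^{(m)}\rangle=o(n).\qquad\square$$

### 4.4. Proof of Theorem 2

The acceptance rate follows from Lemma 6 with $H_n=\tilde H_n=\Gamma=1$. As a limit of conditional acceptance rates, $v/\ell^2$ is $\mathcal G$-measurable.

*The mixing components.* For $\chi\in C_c^\infty(\mathbb R)$, let $\bar\chi_j=n^{-1}\sum_i\chi(X_i[j])$ and $m(\theta)=\int\chi f_\theta$. Both $(\theta[j],\mathbf X[j])$ and $\mathsf S_j$ have law $\pi_n$. Hence $\bar\chi_j$ is within $Cn^{-1/2}$ in $L^2$ of both $m(\theta[j])$ and $m(\theta[j+1])$. The increments of $\bar\chi_j$ are therefore $O(n^{-1/2})$ in $L^2$, and its martingale part over $\lfloor\sqrt nt\rfloor$ steps has variance $O(n^{-1/2})$.

Its compensator is
$$n^{-1/2}\sum_j\frac1n\sum_i\{B_{n,i}+v\mathcal L_\theta\chi(x_i)\}(\mathsf S_j),$$
where $B_{n,i}$ is $B_n$ for the function $\chi(x_i)$. Lemma 7 holds for every sequence $(Q_n)$, so relabelling the components shows that it holds uniformly in $i$. This disposes of the first term. Given $\theta$, the variables $v\mathcal L_\theta\chi(x_i)$ are independent and centred, so the second term is $O(n^{-1/2})$ in $L^2$.

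It follows that $m(\theta[\lfloor\sqrt nt\rfloor])-m(\theta[0])\to0$ in probability. Every $\theta[j]$ has law $f_1$. By approximation in probability, the conclusion extends to all $\mathcal G$-measurable maps into a separable Banach space.

*Tightness.* By (8) and (B), the increments of $X_i[j]$ have second moment $O(n^{-1/2})$, and conditional mean $O(n^{-1/2})$ in $L^2$. Doob's inequality gives compact containment on bounded intervals of rescaled time. For $\chi\in C_c^\infty(\mathbb R^r)$, the process
$$\chi(\mathbf X_{1:r}[J])-n^{-1/2}\sum_{j<J}G_n(\mathsf S_j),\qquad J\ge0,$$
is a martingale, and $G_n$ is bounded in $L^2$. Tightness follows from [6, Theorems 3.9.1 and 3.9.4].

*Identification.* Lemma 7 replaces $G_n$ by $v\mathcal L_\theta\chi$ in this martingale. Restrict attention to the event $\{\|v(\theta[0])\mathcal L_{\theta[0]}\chi\|_\infty\le K\}$. Apply the first step to the map $\theta\mapsto v(\theta)\mathcal L_\theta\chi\in C_0(\mathbb R^r)$. Together with the $L^2$ bound, it lets us replace $\theta[j+1]$ by $\theta[0]$, with an error tending to zero in $L^1$.

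The law of $\theta[0]$ is fixed, so weak convergence extends to bounded functionals that are measurable in $\theta$ and continuous in the path. Letting $K\to\infty$, every limit point solves, given $\theta$, the martingale problem for $v(\theta)\mathcal L_\theta$ with initial law $f_\theta^{\otimes r}$. This problem is well posed because $s_\theta$ is Lipschitz. □

## 5. Tuning the RWM-within-Gibbs

### 5.1. The optimal speed

When the score is available, consider (2) with
$$k(x,y)=\tfrac14s(x)s(y),\qquad\psi=\psi_0,\qquad\beta=2s'/\mathcal J. \tag{10}$$
Then $W=ws/2$ with $w$ standard normal, and an iteration costs $O(n)$. Condition (B) reduces to $\mathbb E[\ell^4(1+\mathcal I)]<\infty$, which follows from the hypotheses of [1].

**Theorem 8.** *Under* (A) *and* (B)*, every covariance of the form* (2) *satisfies*
$$v(\theta)\le v^*(\theta):=\frac8{\pi\sqrt{e\mathcal J(\theta)}}\approx\frac{1.5445}{\sqrt{\mathcal J(\theta)}}.$$
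*For* (10)*, the speed increases with $\ell$ and converges to $v^*(\theta)$ as $\ell\to\infty$.*

*Proof.* The function $t\mapsto\mathbb E e^{-|t+\tau N|/2}$ is even and nonincreasing in $|t|$. So (3) gives $a\le2\rho^{1/2}\Phi(-\tau/2)$.

For a general $W$, set $w=2\langle W'+sW,\psi_0\rangle/\mathcal J$. This is a centred normal variable, and replacing $W$ by $W^*$ turns it into $2-w$. Equivalence of the two laws forces its variance to be positive. Let $p$ be its density. Then
$$\mathbb E[\rho\mid w]=\frac{p(2-w)}{p(w)},\qquad\sqrt{p(w)p(2-w)}\le p(1)\le\varphi(1).$$
Moreover, $\tau\ge|\langle u_W,\psi_0\rangle|/\sqrt{\mathcal J}=\zeta|w-1|$, where $\zeta=\ell^2\sqrt{\mathcal J}/2$. Conditional Jensen's inequality now yields
$$v\le\ell^2\varphi(1)\int_{\mathbb R}2\Phi(-\zeta|w-1|/2)\,dw=\frac{16\varphi(0)\varphi(1)}{\sqrt{\mathcal J}}=v^*.$$

For (10), we have $u_W=\ell^2(w-1)\psi_0/2$ and $c_W=0$. Thus $\tau=\zeta|w-1|$, while $\rho=e^{2(w-1)}$. Substituting $t=\zeta(w-1)$ in (3) gives
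$$v=\frac{2\varphi(1)}{\sqrt{\mathcal J}}\int_{\mathbb R}e^{-t^2/8-t^2/(2\zeta^2)}\ \mathbb E\, e^{-|t|\,|N+2/\zeta|/2}\,dt.$$
As $\zeta$ grows, the integrand increases to $2\Phi(-|t|/2)$. Monotone convergence gives the limit $v^*$. □

The second-order information $\mathcal J$ thus takes over the role of $\mathcal I$. For conditionally normal components with variance $\sigma^2$, the supremum of the speed per iteration is about $1.09\,\sigma^2/\sqrt n$, against $1.33\,\sigma^2/n$ in [1].

For (10), there is no interior optimal acceptance rate. If $\mathbb E\mathcal I<\infty$, a diagonal argument provides constants $\ell_n\to\infty$ along which the diffusion limit holds with speed $v^*(\theta)$.

### 5.2. Arbitrary covariances

Fix $\theta$, and let $\Sigma_n(\mathbf x)$ be any measurable positive semidefinite matrix. Combine the proposal $\mathcal N(\mathbf x,\Sigma_n(\mathbf x))$ with any acceptance rule $\alpha$ that gives a chain reversible for $f^{\otimes n}$. Let $\Delta$ be its increment from a stationary state $\mathbf x$. We say that the chain has *limiting infinitesimal variance* $v$ if
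$$n^{-1/2}\,\mathbb E\sum_i\chi(x_i)\Delta_i^2\to v\,\mathbb E\chi(X)\quad\text{for all }\chi\in C_c^\infty(\mathbb R). \tag{11}$$
With $\|\cdot\|_F$ the Frobenius norm, our small-step condition is
$$\mathbb E\,\varepsilon_n(\mathbf x)=o(\sqrt n),\qquad\varepsilon_n=\|\Sigma_n\|_F+\sum_i(\Sigma_n)_{ii}^2. \tag{12}$$
Under (B), the covariances (2) have $\mathbb E\varepsilon_n=O(1)$. They satisfy (11) with $v=v(\theta)$, by Lemma 6 and the version of (8) for $Z_i^2-1$.

**Theorem 9.** *Assume* (A)*.*

*(i) If $\mathbb EX^4<\infty$, there is a constant $C$, depending only on $f$, such that for all $n$ and $K\ge1$,*
$$\mathbb P(\Delta\ne0,\ \operatorname{tr}\Sigma_n(\mathbf x)\ge K\sqrt n)\le CK^{-2/5}.$$

*(ii) If* (11) *and* (12) *hold, then $v\le2.93/\sqrt{\mathcal J}<1.9\,v^*$.*

*Proof.* (i) By stationarity and Chebyshev's inequality, outside an event of probability $C/A^2$ the squared norm is within $A\sqrt n$ of its mean both before and after the step. An accepted candidate must then have $|t|\le2A\sqrt n$, where $t=|\mathbf y|^2-|\mathbf x|^2$.

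Given $\mathbf x$, the variable $t$ is a quadratic polynomial in a Gaussian vector, with mean $\operatorname{tr}\Sigma_n$. For such polynomials, the Carbery–Wright inequality [3] states that $\mathbb P(|t|\le\epsilon\,\mathbb E|t|)\le C\sqrt\epsilon$. The total probability is at most $C(A^{-2}+\sqrt{A/K})$. Take $A=K^{1/5}$.

(ii) Fix $\chi\in C_c^\infty(\mathbb R)$, and let $\varsigma$ be the standard deviation of $\chi(X)$. Put $\delta=\mathbf y-\mathbf x$ and
$$S(\mathbf x)=\varsigma\sqrt n+\sum_i\{\chi(x_i)-\mathbb E\chi(X)\},\qquad V=\frac14\sum_i\{\chi''(x_i)+\chi''(y_i)\}\delta_i^2.$$
Both $V$ and the law of accepted moves are symmetric in $\mathbf x$ and $\mathbf y$. Hence
$$\mathbb E\sum_i\chi''(x_i)\Delta_i^2=2\,\mathbb E[\alpha V]\le4\,\mathbb E\big[V_+;\ |S(\mathbf y)|\le|S(\mathbf x)|\big]. \tag{13}$$

Condition on $\mathbf x$, and write $\Sigma=\Sigma_n(\mathbf x)$, $\varepsilon=\varepsilon_n(\mathbf x)$ and $t=S(\mathbf y)-S(\mathbf x)$. The event in (13) is $\{t\in I\}$. Here, with $l=2|S(\mathbf x)|$, the interval $I$ is $[-l,0]$ if $S(\mathbf x)\ge0$, and $[0,l]$ otherwise.

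Let $L=\sum_i\chi'(x_i)\delta_i$ and $m=\frac12\sum_i\chi''(x_i)\Sigma_{ii}$. Taylor's formula gives $|t-L-m|+|V-m|\le E$, where
$$E^2=C\Big\{\Big(\sum_i\chi''(x_i)(\delta_i^2-\Sigma_{ii})\Big)^2+\Big(\sum_i\chi'''(x_i)\delta_i^3\Big)^2+\Big(\sum_i\delta_i^4\Big)^2\Big\}.$$
By Wick's formula, the three squares have means at most constant multiples of
$$\|\Sigma\|_F^2,\qquad\sum_{i,j}|\Sigma_{ij}|\Sigma_{ii}\Sigma_{jj}\le\|\Sigma\|_F\sum_i\Sigma_{ii}^2,\qquad\Big(\sum_i\Sigma_{ii}^2\Big)^2.$$
Thus $\mathbb EE^2\le C\varepsilon^2$. Since $V\le t+|L|+E$,
$$\mathbb E[V_+;t\in I]\le l\,1_{\{S(\mathbf x)<0\}}+\mathbb E[|L|;t\in I]+C\varepsilon.$$

Suppose that $L$ is nondegenerate, since otherwise the middle term vanishes. Write $L=\sigma w$ with $w$ standard normal. Then $\mathbb E[E^2\mid w]$ is a nonnegative polynomial of degree at most eight, with mean at most $C\varepsilon^2$. By equivalence of norms on such polynomials, it is bounded by $C\varepsilon^2(1+w^8)$.

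Let $D(w)$ be the distance from $\sigma w+m$ to $I$. The set $\{D=0\}$ has length $l/\sigma$, and $|w|\varphi(w)\le\varphi(1)$. Applying Markov's inequality on $\{D>0\}$ gives
$$\mathbb E[|L|;t\in I]\le\varphi(1)l+C\int_{D>0}\sigma|w|\varphi(w)(1+w^8)\Big(1\wedge\frac{\varepsilon^2}{D^2}\Big)dw\le\varphi(1)l+C\varepsilon.$$

Insert these bounds in (13) and average over $\mathbf x$. By (11), (12) and the central limit theorem,
$$v\,\mathbb E\chi''(X)\le8\{\varphi(1)\,\mathbb E|N+1|+\mathbb E(N+1)_-\}\,\varsigma\le2.93\,\|\chi\|.$$
Finally, $\mathbb E\chi''(X)=\langle\chi,\psi_0\rangle$, and $C_c^\infty$ is dense in $L^2(f)$. Therefore $v\sqrt{\mathcal J}\le2.93$. □

Part (i) shows that average proposal variances of larger order than $n^{-1/2}$ force the acceptance rate to zero. Part (ii) shows that, under (12), the dependence of $v^*$ on the target is optimal up to a universal factor below two.

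## 6. MALA-within-Gibbs

Replace the proposal in Algorithm 1 by $y_i=x_i+\frac h2s_\theta(x_i)+\sqrt hZ_i$, where now $h=\ell^2(\theta)n^{-1/3}$. The following result proves the limit anticipated in [1, Section 5]. For a fixed $\theta$, it is the limit found in [13].

**Theorem 10.** *Assume* (A)*, that each $s_\theta$ is $C^2$ with bounded second derivative, and that $\mathbb E[\ell^4(1+\mathcal I)]<\infty$. Then the conclusions of Theorem 2 hold with $n^{1/3}$ in place of $\sqrt n$, with acceptance rate $v/\ell^2$, and with*
$$v(\theta)=2\ell^2\Phi(-\ell^3K(\theta)/2),\qquad K^2(\theta)=\tfrac1{48}\,\mathbb E[5s''(X)^2-3s'(X)^3\mid\theta].$$

*Proof.* Take $W=W^*=s/2$ in (6), so that
$$\lambda=\int_x^ys(t)\,dt-\frac\delta2\{s(x)+s(y)\}-\frac h8\{s(y)^2-s(x)^2\}.$$
For $h\le1$, the ratio $\lambda/h^{3/2}$ is dominated by $C(1+|z|+|s(x)|)^3$. It converges pointwise to
$$b=-\tfrac1{12}s''z^3-\tfrac14ss'z.$$
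The argument of Lemma 4, with $D=\{\lambda\le1\}$, gives $\log r_n=\ell^3\xi_n(b)-\frac12\ell^6\|b\|^2+o_P(1)$.

Integration by parts gives $\mathbb E[s^2s'^2]=-\mathbb E[s'^3+2ss's'']$, whence $\|b\|=K$. As $b$ is odd in $z$, the conditional CLT yields
$$\mathbb E[\alpha\mid\theta,\mathbf x]\to2\Phi(-\ell^3K/2)\quad\text{in probability}.$$
The derivation of (9) applies with the new time scale, and now shows directly that $n^{1/3}(P_n-I)\chi-v\mathcal L_\theta\chi\to0$ in $L^2$. Section 4.4 then applies with $n^{1/3}$ in place of $\sqrt n$. □

For each $\theta$, this speed is maximal when $\ell^3K(\theta)\approx1.12$, at acceptance rate $0.574$. This is the local step size proposed in [1].

## 7. Discussion

Letting the covariance depend on the block changes the time scale of RWM-within-Gibbs from $n$ to $\sqrt n$, and under the conditions of Corollary 3 this needs only evaluations of the target density. When gradients are cheap, MALA-within-Gibbs is still asymptotically faster. The speed in Corollary 3 may also be small if the score has a large norm in the kernel's Hilbert space, and we make no claim about performance at a given $n$.

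The constant $v^*$ is exact within the family (2). For general covariances satisfying (12), a factor of at most $1.9$ remains between our upper and lower bounds. We prove no bound on the speed without (12).

Like [1], we assume stationarity, and our proofs use the conditionally i.i.d. structure. Since the mixing components are frozen in the limit, the results describe how fast the block explores its conditional distribution. They do not bound the mixing time of $\theta$.
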